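# Worst-Case Convergence Time of Distributed Graph Matching in Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether graph matching by convex relaxation can be slower than trying all $n!$ permutations. We study the distributed algorithm of Tran, Sun, Anderson and Ahn, which converges exponentially for every pair of isomorphic friendly graphs. On every connected network, we show that its rate is, up to polynomial factors, the squared distance from the adjacency matrix to the unfriendly matrices. For unweighted graphs on $n$ vertices, the worst-case convergence time is $n^{\Theta(n^2)}$. The agents can spend that long almost at rest, with almost zero adjacency disagreement, within $O(n^{-1/2})$ of a wrong permutation matrix. The cause is the omission of the nonnegativity constraints. With doubly stochastic estimates, the running averages of the agents reveal the matching in time $2^{O(n)}$.

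## I. Introduction

Two graphs are isomorphic when a relabeling of the vertices turns one into the other, and graph matching is the task of finding the relabeling. For adjacency matrices $A$ and $B$, a common way to avoid searching through $n!$ permutations is to minimize $\|PA-BP\|_F$ over a convex set and round the result.

The standard convex set is that of the doubly stochastic matrices, whose relation to color refinement is classical [3]. Aflalo, Bronstein and Kimmel [2] showed that for *friendly* graphs the constraint $P\mathbf 1=\mathbf 1$ already makes the relaxation exact, and they asked whether the other constraints are needed at all. Friendly graphs are also called controllable [4], and almost all graphs are friendly [5]. Tran, Sun, Anderson and Ahn [1] used this affine relaxation to design a linear distributed algorithm in which each agent knows one column of $A$ and of $B$. They proved that rounding is correct after a finite time, but obtained no estimate of that time. Quantitative guarantees for related relaxations are known for random inputs [6]–[8]. We know of no worst-case analysis.

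The contributions are threefold. First, we determine the rate of the algorithm on each input up to polynomial factors (Theorem 1). Second, for integer weights at most $h$, we prove that the worst-case time is $(nh)^{\Theta(n^2)}$, and that the algorithm can appear to have converged to a wrong matching for this long (Theorems 2 and 3). Third, we prove an error bound for the doubly stochastic relaxation that reduces the time to $(2h)^{O(n)}$ (Theorems 4 and 5). Thus, for unweighted graphs, the omitted constraints decide on which side of $n!$ the time lies.

The closest precedent for the exponent $n^2$ is the work of Abrams, Landau, Pommersheim and Srivastava [9] on eigenvalue gaps of nonsymmetric integer matrices. We borrow their idea, which goes back to Mignotte, of raising an exponentially small number to a power of order $n$. Our examples must also be friendly, since otherwise the relaxation has several minimizers. This condition involves every eigenvector, and most of our construction is devoted to it.

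Section II formulates the problem, and Section III analyzes the convergence time. The slow graphs are constructed in Section IV, and Section V concludes.

## II. Preliminaries and Problem Formulation

*Notation.* Graphs are undirected and loopless, with weights in $\{0,\dots,h\}$, so $h=1$ is the unweighted case. Eigenvectors and nonsingularity of a graph refer to its adjacency matrix. We write $\mathbf 1_S$ for the indicator of $S$ and $e_i$ for a coordinate vector. The norm $\|\cdot\|$ is Euclidean on vectors and states, and is the operator norm on linear maps. The letters $c,C$ denote positive absolute constants, and $f\lesssim g$ means $f\le(nh)^Cg$. Always $n\ge2$, and asymptotic statements are uniform in $h$.

### A. Friendly Graphs

A graph is *friendly* if no eigenvector is orthogonal to $\mathbf 1$. This forces a simple spectrum, and is equivalent to nonsingularity of $W=[\mathbf 1,A\mathbf 1,\dots,A^{n-1}\mathbf 1]$. In Sections II and III, $A$ is friendly and $B=\Pi^*A\Pi^{*\top}$ for a permutation matrix $\Pi^*$, which is then unique.

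**Definition 1.** The *margin* of $A$ is
$$\mu=\min\{\|Aw-\lambda w\|:\ \|w\|=1,\ w\perp\mathbf 1,\ \lambda\in\mathbb R\}.$$

This is the distance in operator norm from $A$ to the symmetric matrices having an eigenvector orthogonal to $\mathbf 1$. It is a version of the distance to uncontrollability [10].

**Lemma 1.** If $X\mathbf 1=0$, then $\|XA-BX\|_F\ge\mu\|X\|_F$. If $X=\Pi^*ww^\top$ with $\|w\|=1$, then $\|XA-BX\|_F\le\sqrt2\,\|Aw-\lambda w\|$ for every real $\lambda$.

*Proof.* Let $v_j$ be orthonormal eigenvectors of $B$ with eigenvalues $\lambda_j$. Then $\|XA-BX\|_F^2=\sum_j\|(A-\lambda_jI)X^\top v_j\|^2$, and $X^\top v_j\perp\mathbf 1$. For the second claim, $XA-BX=\Pi^*(wr^\top-rw^\top)$ with $r=Aw-\lambda w$. ∎

**Lemma 2.** $(3n)^{-1/2}(nh)^{-n^2/2}\le\mu\le nh$.

*Proof.* Put $\rho=nh\ge\|A\|$. The upper bound is clear. Divide the column $A^j\mathbf 1$ of $W$ by $\sqrt n\rho^j$. The resulting matrix $\hat W$ has columns of norm at most one. Since $\det W$ is a nonzero integer, $|\det\hat W|\ge\rho^{-n^2/2}$.

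A minimizing pair $(w,\lambda)$ has $|\lambda|\le\rho$, so
$$|w^\top A^j\mathbf 1|=|w^\top(A^j-\lambda^jI)\mathbf 1|\le j\rho^{j-1}\mu\sqrt n.$$
Hence the least singular value of $\hat W$ is at most $\sqrt n\mu$. By the arithmetic–geometric mean inequality, the product of the others is at most $(n/(n-1))^{(n-1)/2}<\sqrt3$. ∎

### B. The Distributed Algorithm

Agent $i$ knows the columns $a_i$ of $A$ and $b_i$ of $B$. The $n$ agents communicate over a connected network with edge weights in $[1/n,n]$. Its Laplacian $L$ acts on the agent index. Both $L$ and its inverse on zero-sum tuples have norm $\lesssim1$. The algorithm of [1] is
$$
\begin{aligned}
\dot P_i&=-\big[(P_ia_i-y_i)a_i^\top+b_i(\nu_i+P_i^\top b_i-z_i)^\top+(L(P+\Theta))_i\big]\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big),\\
\dot y_i&=P_ia_i-y_i-\Upsilon_ie_i,\\
\dot z_i&=\nu_i+P_i^\top b_i-z_i+\Upsilon_i^\top e_i,\\
\dot K_i&=(L\Upsilon)_i,\qquad \dot\nu_i=P_i^\top b_i-z_i,\qquad \dot\Theta_i=(LP)_i,\\
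\dot\Upsilon_i&=y_ie_i^\top-e_iz_i^\top-(L(K+\Upsilon))_i .
\end{aligned}\tag{1}
$$
The primal variables are $P,y,z,K$, and the multipliers are $\nu,\Theta,\Upsilon$. Initial states always satisfy $P_i(0)\mathbf 1=\mathbf 1$. We abbreviate (1) as $\dot Q=-MQ$, and put $Y=\sum_iy_ie_i^\top$ and $Z=\sum_ie_iz_i^\top$. Our object is the time in the convergence theorem of [1]:
$$T=\inf\{t\ge0:\ \|P_i(t)-\Pi^*\|_F<1/2\text{ for all }i\}.$$

The subspace
$$\mathcal X=\Big\{P_i\mathbf 1=\Theta_i\mathbf 1=0\text{ for all }i,\ \ \sum_iK_i=\sum_i\Theta_i=0\Big\}$$
is invariant under $M$. For $q\in\mathcal X$, the terms coupling primal variables to multipliers cancel, which gives the Lyapunov identity of [1]:
$$\langle q,Mq\rangle=\sum_i\|P_ia_i-y_i\|^2+\sum_i\|P_i^\top b_i-z_i\|^2+\langle P,LP\rangle+\langle\Upsilon,L\Upsilon\rangle.\tag{2}$$
In particular, $e^{-tM}$ is nonexpansive on $\mathcal X$.

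For a matrix $X$, let $\xi(X)$ be the state with zero multipliers and
$$P_i=X,\quad y_i=BXe_i,\quad z_i=X^\top b_i,\quad (LK)_i=y_ie_i^\top-e_iz_i^\top,\quad \sum_iK_i=0.$$
These equations determine $K$, because $Y=Z=BX$.

The state $\xi(\Pi^*)$ is an equilibrium. It remains one if a common matrix is added to all $K_i$, or if $\Theta$ is replaced by any tuple with $\Theta_i(I-\frac1n\mathbf 1\mathbf 1^\top)$ independent of $i$. Hence each initial state has an equilibrium $Q^*$ with $P_i^*=\Pi^*$ and $Q(0)-Q^*\in\mathcal X$. We put $R=\|Q(0)-Q^*\|$, so that $R\lesssim1+\|Q(0)\|$.

### C. Known Results

**Lemma 3** ([11, Theorem 1.3]). Suppose $\operatorname{Re}\langle q,Mq\rangle\ge0$ on a finite-dimensional complex Hilbert space. Let $\Psi$ be the infimum of $\|(M-\mathrm i\omega)q\|$ over real $\omega$ and unit $q$. Then $\|e^{-tM}\|\le e^{\pi/2-t\Psi}$ for $t\ge0$.

**Lemma 4** ([12]). There are nonsingular $k\times k$ zero-one matrices whose inverses have an entry of absolute value $k^{(1/2+o(1))k}$.

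**Lemma 5** ([13], [14]). A uniformly random subset sum of $m$ nonzero reals takes any prescribed value with probability $O(m^{-1/2})$. For $m$ distinct reals, the probability is $O(m^{-3/2})$.

## III. Convergence Time of the Distributed Algorithm

### A. Convergence Rate

**Theorem 1.** On $\mathcal X$, for all $t\ge0$,
$$1-3\mu^2t\ \le\ \|e^{-tM}\|\ \le\ 5\exp\big(-\mu^2t/(nh)^C\big).$$

Thus the time needed to halve every error is $\mu^{-2}$ up to a polynomial factor, whatever the network.

*Proof.* **Step 1: Lower bound.** The states $\xi(X)$ with $X\mathbf 1=0$ are exactly the states in $\mathcal X$ with zero multipliers that satisfy
$$P_i^\top b_i=z_i,\qquad LP=0,\qquad y_ie_i^\top-e_iz_i^\top=(LK)_i.\tag{3}$$
Minimize $\sum_i\|P_ia_i-y_i\|^2=\|XA-BX\|_F^2$ over those of unit norm. By Lemma 1, the minimum $\sigma$ is at most $2\mu^2$.

Append to a minimizer its Lagrange multipliers for (3), normalized for half the objective. This gives $q\in\mathcal X$ with $\|q\|\ge1$. Stationarity says that the primal part of $Mq$ is $\sigma$ times that of $q$. In particular, $-L\Upsilon=\sigma K$. By (3), the multiplier part of $Mq$ is $(0,0,L\Upsilon)$. Hence $\|Mq\|\le\sqrt2\sigma\le3\mu^2$, and nonexpansiveness gives $\|e^{-tM}q-q\|\le3\mu^2t$.

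**Step 2: Upper bound.** Let $q$ be a unit vector in the complexification of $\mathcal X$, and let $\|(M-\mathrm i\omega)q\|=\delta^2$. By Lemma 3, it suffices to prove $\mu\lesssim\delta$. We may assume $\delta\le1$, so $|\omega|\lesssim1$.

Write $\approx$ for equality up to an error of norm $\lesssim\delta$. Each right side of (1) is then $\approx-\mathrm i\omega$ times the corresponding variable. Let $X$ and $\bar\Upsilon$ be the means of the $P_i$ and of the $\Upsilon_i$. Each term of (2) is at most $\delta^2$, so
$$P_i\approx X,\qquad\Upsilon_i\approx\bar\Upsilon,\qquad Y\approx XA,\qquad Z\approx BX.\tag{4}$$

The $\nu$-equation gives $\omega\nu\approx0$. Summing the $P$-equations eliminates $\Theta$, and multiplying the sum by $\omega$ gives $\omega^2X\approx0$. The $y$-equations give $\bar\Upsilon\approx\mathrm i\omega XA$, and so $\omega\bar\Upsilon\approx0$. Summing the $\Upsilon$-equations now yields
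$$XA-BX\approx Y-Z\approx-\mathrm in\omega\bar\Upsilon\approx0.$$

By Lemma 1, applied to real and imaginary parts, $\|X\|_F\lesssim\delta/\mu$. The same bound follows for $P,y,z,\Upsilon$. It then follows for $\nu$ from the $z$-equation, for $L\Theta$ from the $P$-equation, and for $LK$ from the $\Upsilon$-equation. Since $\Theta$ and $K$ have zero sum, $1=\|q\|\lesssim\delta/\mu$. ∎

### B. Worst-Case Time

**Theorem 2.** There is $c>0$ with the following property. For all large $n$ and all $h\ge1$, there are a connected friendly graph on $n$ vertices with adjacency matrix $A$, a unit vector $w\perp\mathbf 1$, and a real $\lambda$ such that
$$|\lambda|\le(nh)^{-cn},\qquad\|Aw-\lambda w\|\le(nh)^{-cn^2}.$$
Moreover, $\|w-(e_a-e_{a'})/\sqrt2\|=O(n^{-1/2})$ for two vertices $a\ne a'$, and $\Sigma w=-w$ for some permutation matrix $\Sigma$.

*Proof.* See Section IV. ∎

**Theorem 3.** Every friendly graph and every initial state satisfy
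$$T\le(nh)^{n^2+C}\log(2+\|Q(0)\|).$$
Conversely, let $n$ be large, let $A$ and $c$ be as in Theorem 2, and put $t_0=(nh)^{cn^2/3}$. The following hold on every network.

1. For each initial state with $\|Q(0)\|\le2^n$, at least one of the inputs $B=A$ and $B=\Sigma A\Sigma^\top$ gives $T\ge t_0$.
2. For each $B$ isomorphic to $A$, there are a permutation matrix $\Pi\ne\Pi^*$ and an initial state of norm $\lesssim1$ such that, for all $i$ and all $t\le t_0$,
$$\|P_i(t)-\Pi\|_F=O(n^{-1/2}),\quad\|Q(t)-Q(0)\|\le\frac1{t_0},\quad\|P_i(t)A-BP_i(t)\|_F\le\frac1{t_0}.$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 2.

For the converse, put $X=\Pi^*ww^\top$ and $\xi=\xi(X)\in\mathcal X$. By (3), $M\xi$ is the gradient of $\frac12\sum_i\|P_ia_i-y_i\|^2$ at $\xi$, taken in $\mathcal X$. By (2), so is $\frac12(M+M^*)\xi$, where $M^*$ is the adjoint on $\mathcal X$. Lemma 1 therefore gives
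$$\|M\xi\|=\|M^*\xi\|\lesssim t_0^{-3}.\tag{5}$$
Since $\|BX\|_F=\|Aw\|$, the components of $\xi$ other than $P$ have norm $\lesssim(nh)^{-cn}$.

For claim 1, we have $\|Q(t)-Q^*\|\le R\lesssim2^n$. By (5), $\langle Q(t)-Q^*,\xi\rangle$ changes by $o(1)$ on $[0,t_0]$. The components other than $P$ contribute $o(1)$ to this inner product. So the mean estimate $\bar P$ satisfies
$$\langle\bar P(t)-\Pi^*,X\rangle=\langle\bar P(0),X\rangle-1+o(1).$$
The choices $\Pi^*=I$ and $\Pi^*=\Sigma$ give opposite matrices $X$, and one of them has $\langle\bar P(0),X\rangle\le0$. For that choice, $\|\bar P(t)-\Pi^*\|_F\ge1-o(1)$ throughout $[0,t_0]$.

For claim 2, start from $Q(0)=\xi(\Pi^*)-2\xi$. Then $P_i(0)=\Pi^*(I-2ww^\top)$ has unit row sums. It is within $O(n^{-1/2})$ of the product $\Pi$ of $\Pi^*$ and the transposition $(a\ a')$. By (5) and nonexpansiveness, $\|Q(t)-Q(0)\|\le2t\|M\xi\|\lesssim t_0^{-2}$. Together with Lemma 1, this gives all three estimates. ∎

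**Remark 1.** It is suggested in [1] that slow motion near a permutation matrix may indicate that the matching has been found. Claim 2 shows that this test can fail, even when the adjacency disagreement is also tested.

### C. Doubly Stochastic Estimates

The matrix $\Pi^*(I-2ww^\top)$ also has unit column sums, so column constraints alone do not exclude it. Nonnegativity does.

**Theorem 4.** Every doubly stochastic matrix $P$ satisfies
$$\|P-\Pi^*\|_F\le(Ch)^n\|PA-BP\|_F.$$

*Proof.* Replacing $P$ by $\Pi^{*\top}P$, assume $B=A$. Put $\varepsilon=\|PA-AP\|_F$. The norm $\|P-I\|_F$ is at most twice the sum of the off-diagonal entries. Symmetrizing $P$ preserves that sum and does not increase $\varepsilon$, so assume $P=P^\top$.

**Step 1: Refinement.** We run color refinement with Hopcroft's rule [15]. Start with a single class containing all vertices, and place this set in a queue. At each step, remove a set $S$ from the queue and split every class according to the values of $f=A\mathbf 1_S$. For each class that splits, queue all its pieces except one largest piece.

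The indicators of the sets queued so far span the same space as the indicators of the current classes. When the queue is empty, this space is $A$-invariant and contains $\mathbf 1$. By friendliness, all classes are then singletons.

Two queued sets are disjoint or nested, and in the nested case their sizes differ by a factor of at least two. Thus at most $n/2^j$ of them have size in $[2^j,2^{j+1})$, and
$$\prod_{S\text{ queued}}2|S|\le2^{\,n\sum_{j\ge0}(j+2)2^{-j}}=2^{6n}.\tag{6}$$

**Step 2: Growth of the error.** Let $E$ be $\sqrt n\,\varepsilon$ plus the sum of $P_{ij}$ over all ordered pairs in different classes. Consider a step that removes $S$ and queues sets of total size $m\ge1$. Since $S$ is a union of classes, the identity
$$(I-P)f=A(I-P)\mathbf 1_S+(AP-PA)\mathbf 1_S$$
shows that all entries of $(I-P)f$ are at most $hE$ in absolute value.

Cut a class $D$ between two consecutive values of $f$ on $D$, and let $U$ be the smaller side. There are at most $m$ such cuts in total, and $|U|\le m$. By symmetry of $P$,
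$$\sum_{i\in U}((I-P)f)_i=\sum_{i\in U,\ j\notin U}P_{ij}(f_i-f_j).$$
For $j\in D\setminus U$, the differences $f_i-f_j$ are nonzero integers of one sign. The terms with $j\notin D$ total at most $h|S|E$ in absolute value. Hence
$$\sum_{i\in U,\ j\in D\setminus U}P_{ij}\le h(m+|S|)E.$$

The step therefore multiplies $E$ by at most $1+2hm(m+|S|)\le5hm^2|S|$. There are fewer than $n$ such steps, and $m$ is at most the product of $2|S'|$ over the newly queued sets $S'$. By (6), the final value of $E$ is at most $(5h)^n2^{18n}\sqrt n\,\varepsilon$. ∎

Now let each agent start from a doubly stochastic $P_i(0)$ and project $\dot P_i$ in (1) onto the tangent cone of the doubly stochastic matrices at $P_i$. This needs no further communication. The error $q=Q-Q^*$ obeys $\dot q\in-Mq-N(Q)$, where $N$ is the normal cone of the constraints in $\mathcal X$. This inclusion is maximal monotone, so it has a unique global solution [16].

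**Theorem 5.** For the modified algorithm, all $i$ and all $t\ge1$,
$$\Big\|\frac1t\int_0^tP_i(s)\,ds-\Pi^*\Big\|_F\le\frac{(2h)^{Cn}R}{\sqrt t}.$$

*Proof.* Since $Q^*$ is feasible, $\frac12\frac d{dt}\|q\|^2\le-\langle q,Mq\rangle$. Hence $\|q\|\le R$. By convexity, the form (2) is at most $R^2/(2t)$ at the time average of $q$. That average therefore satisfies (4) with $\delta=R/\sqrt t$. Integrating $\sum_i\dot\Upsilon_i=Y-Z$ shows that it also satisfies $Y\approx Z$. So the average of each $P_i$ is doubly stochastic and has adjacency disagreement $\lesssim R/\sqrt t$. Theorem 4 completes the proof. ∎

## IV. Construction of the Slow Graphs

We first build a graph with a tiny eigenvalue $\lambda$. We then attach a comb, along which the eigenvector shrinks by a factor of about $|\lambda|$ per tooth. Two copies of the result are completed to a friendly graph that distinguishes them only at the ends of the combs.

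### A. Completing a Graph

A *pendant extension* adds vertices called *stems*, joined in any way to old vertices and to one another. It also adds, for each stem, a *leaf* joined only to that stem. All new edges have weight one.

If the old adjacency matrix $F$ is nonsingular, then so is the new one, and
$$
\begin{bmatrix}F&G&0\\G^\top&S&I\\0&I&0\end{bmatrix}^{-1}
=\Lambda F^{-1}\Lambda^\top+\begin{bmatrix}0&0&0\\0&0&I\\0&I&-S\end{bmatrix},
\qquad\Lambda=\begin{bmatrix}I\\0\\-G^\top\end{bmatrix}.\tag{7}
$$
In that case, an eigenvector with eigenvalue $x$ takes at each leaf $1/x$ times its value at the stem.

A set of vertices is a *root set* if no eigenvector vanishes on all of it. The next two lemmas are proved in the Appendix.

**Lemma 6.** Let a nonsingular graph on $N$ vertices be partitioned into cells so that no eigenvector sums to zero on every cell. Put $r=2\lceil\log_24N\rceil^2$. There is a pendant extension with at most $N+r$ stems, of which $r$ form a root set, such that the old neighbors of each stem form a union of cells.

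**Lemma 7.** Let $n$ be large. Let $\mathcal G$ have at most $0.9n$ vertices and a root set of size $r\le\log^3n$.

(a) If $\mathcal G$ is nonsingular, it has a pendant extension with $o(n)$ stems, whose only old neighbors are roots, and a set $J$ of these stems on which no eigenvector sums to zero.

(b) $\mathcal G$ is an induced subgraph of a connected friendly graph on exactly $n$ vertices. All new edges have weight one, and each new vertex is joined to all or none of the non-root vertices of $\mathcal G$.

### B. Proof of Theorem 2

**Step 1: An ill-conditioned graph.** Put $k=\lfloor n/100\rfloor$. If $h\le k$, take the matrix of Lemma 4. Otherwise take the $k\times k$ bidiagonal matrix with diagonal $1$ and superdiagonal $h$. Let $F_0$ be the adjacency matrix of the bipartite graph with this biadjacency matrix.

The inverse of $F_0$ has zero diagonal. Its largest entry in absolute value, at position $(i,j)$ say, has size $\chi\ge(kh)^{k/6}$. With $d=e_i+e_j$,
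$$d^\top F_0^{-1}d=\pm2\chi,\qquad\|F_0^{-1}\|\le k\chi.\tag{8}$$

Perform four pendant extensions in turn. The first has $k$ stems, each joined to $i$ and $j$. The second and third have $k$ stems, each joined to all leaves of the preceding extension. The fourth has one stem, joined to all leaves of the third, and we call its leaf $a$. The result is a nonsingular graph $\mathcal F$ on $8k+2$ vertices.

Let $g$ equal $-1$, $k$, $-k^2$ and $k^3$ on the leaves of the four extensions, respectively, and zero elsewhere. The product of the four maps $\Lambda$ is $f\mapsto f+(d^\top f)g$.

**Step 2: The arm.** Let $a$ and the leaves of the third extension form one cell, and make all other cells singletons. Note that $g$ sums to zero on the large cell. No eigenvector is supported on that cell, as the equations at the stems of the third and then the fourth extension show.

We may therefore apply Lemma 6 and then Lemma 7(a), obtaining a set $J$. Add a path of stems $s_1,\dots,s_k$, each with a leaf, and join $s_1$ to every vertex of $J$. Call the result the *arm*. It has at most $26k+o(n)$ vertices. It is a single pendant extension of $\mathcal F$, in which each stem meets $\mathcal F$ in a union of cells.

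The vertex $s_k$ alone is a root set of the arm. Indeed, an eigenvector vanishing there vanishes successively at $s_{k-1},\dots,s_1$ and at their leaves. It would then restrict to an eigenvector that sums to zero on $J$.

**Step 3: A localized eigenvector.** The product of all five maps $\Lambda$ has the form $\Lambda_0+\hat gd^\top$, where $\|\Lambda_0\|=O(k)$. The vector $\hat g$ extends $g$ by entries of absolute value at most $k+k^2$, because the large cell contributes zero. Hence $\|\hat g-k^3e_a\|=O(k^{5/2})$.

By (7) and (8), the inverse of the adjacency matrix of the arm is, with errors in operator norm,
$$\pm2\chi\,\hat g\hat g^\top+O(\chi k^5)+O(n^C)=\pm2\chi k^6\big(e_ae_a^\top+O(k^{-1/2})\big).$$
So the arm has a unit eigenvector $u=e_a+O(n^{-1/2})$ with eigenvalue $0<|\lambda|\le1/\chi$.

Setting $u(s_{k+1})=0$, we have
$$u(s_{m-1})+u(s_{m+1})=(\lambda-1/\lambda)\,u(s_m)\qquad(2\le m\le k).$$
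Downward induction gives $|u(s_{m-1})|\ge(\chi/2)|u(s_m)|$. Thus $|u(s_k)|\le(2/\chi)^{k-1}$.

**Step 4: Two arms.** Apply Lemma 7(b) to two disjoint arms, with the two copies of $s_k$ as roots. Let $A$ be the resulting adjacency matrix. Let $w$ equal $u/\sqrt2$ on the first arm, $-u/\sqrt2$ on the second, and zero elsewhere. Let $\Sigma$ exchange the arms, and let $a'$ be the second copy of $a$. Then $w\perp\mathbf 1$ and $\Sigma w=-w$.

The vector $Aw-\lambda w$ vanishes on the arms. At every other vertex, the contributions of the non-root vertices cancel. Therefore
$$\|Aw-\lambda w\|\le\sqrt n\,(2/\chi)^{k-1}\le(nh)^{-cn^2}$$
for a suitable $c>0$, which we may choose so that also $1/\chi\le(nh)^{-cn}$. ∎

## V. Conclusion

The rate of the algorithm in [1] is determined, up to polynomial factors, by the margin of the graph. On unweighted friendly graphs its worst-case time is $n^{\Theta(n^2)}$, while doubly stochastic estimates and averaging give $2^{O(n)}$. The lower bound is asymptotic, with a small constant in the exponent. It concerns the relaxation, since friendly graphs can be matched centrally in polynomial time by comparing the rows of their matrices $W$.

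Two questions remain. Theorem 3 bounds $T$ from below for any prescribed initialization of moderate norm, but it exhibits a wrong rounded output only for particular ones. Projection onto the permutations may succeed earlier from $P_i(0)=\mathbf 1\mathbf 1^\top/n$. We also do not know whether exponential growth in Theorem 4 occurs on unweighted friendly graphs.

## Appendix

Both proofs add one vertex at a time and track multiplicities, as in [17]. Border a symmetric matrix $H$ by a new vertex $v$ with off-diagonal column $\beta$. If $H$ is nonsingular, we also allow a leaf at $v$. The following facts hold.

- **(B1)** The new eigenvectors vanishing at $v$ are exactly the old eigenvectors orthogonal to $\beta$, extended by zero. Hence no multiplicity rises by more than one.
- **(B2)** If $\beta$ is not orthogonal to $\ker(H-xI)$, the multiplicity of $x$ falls by one.

The first is immediate from the eigenvector equations. For the second, the equation $(H-xI)f_{\rm old}=-f(v)\beta$ forces $f(v)=0$, and (B1) applies.

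### A. Proof of Lemma 6

Add stems one at a time, each joined to a union of cells, and declare each stem a new singleton cell. Leaves belong to no cell. By (B1), it remains true that no eigenvector sums to zero on every cell. So the cell sums map each eigenspace injectively.

Let $\beta$ be the indicator of a uniformly random union of cells. It is orthogonal to a given $m$-dimensional subspace of an eigenspace with probability at most $2^{-m}$. This is Odlyzko's observation [18]: orthogonality determines $m$ of the choices from the others.

Put $m_0=\lceil\log_24N\rceil$. While the graph has at most $3N$ vertices, some $\beta$ is orthogonal to no eigenspace of dimension at least $m_0$. If the largest multiplicity exceeds $m_0$, adding this stem lowers it, by (B1) and (B2). After at most $N$ steps, all multiplicities are at most $m_0$.

Now draw $r=2m_0^2$ independent vectors $\beta$, in $m_0$ batches of $2m_0$. Consider the part of an eigenspace that is orthogonal to all earlier batches. If it is nonzero, the next batch fails to lower its dimension with probability at most $2^{-2m_0}$. Since $3Nm_02^{-2m_0}<1$, some choice leaves no eigenvector orthogonal to all $r$ vectors. Add the corresponding $r$ stems. By (B1), they form a root set. ∎

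### B. Proof of Lemma 7

We treat both parts together. In case (a), $H$ is the current adjacency matrix, and every vertex added below is a stem with its own leaf. In case (b), $H$ is the current adjacency matrix minus $\frac12\mathbf 1\mathbf 1^\top$, and there are no leaves. In Steps 1–3, eigenvectors are those of $H$ unless stated otherwise.

**Step 1: Paths.** Put $\ell=\lceil n^{3/4}\rceil$. Attach to the $j$th root, by one end, a path of $2(r+1)\ell+1$ vertices with middle vertex $p_j$. Divide each half of each path into $r+1$ blocks of $\ell$ consecutive vertices, numbered toward the middle. In case (b), lengthen one path at its free end until the graph has $n-r$ vertices. In case (a), only $O(r^2\ell)=o(n)$ vertices have been added.

Let $f$ be an eigenvector with eigenvalue $x$. At every path vertex that has received no further edge,
$$f_{m-1}+f_{m+1}=\theta f_m+\gamma,\tag{9}$$
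where the value beyond a free end is zero. Here $(\theta,\gamma)=(x-1/x,\,0)$ in case (a), and $(\theta,\gamma)=(x,\,\mathbf 1^\top f/2)$ in case (b). If three consecutive terms are equal, the sequence stays constant as far as (9) holds. We will maintain the following property:

$(*)$ Every eigenvector is nonconstant on some block numbered $r+1$.

It holds initially. Otherwise $f$ would be constant along each path. The free ends would force $f$ to vanish on the paths and at the roots, with $\gamma=0$. Then $f$ would restrict to an adjacency eigenvector of $\mathcal G$ vanishing on the root set.

Similarly, no eigenvector has $\gamma=0$ and vanishes at all $r$ free ends. So all multiplicities are initially at most $r+1$.

**Step 2: Meeting every eigenspace.** Suppose every eigenvector is nonconstant on some block numbered $j$, and (9) holds on these blocks. Let $J$ be a uniformly random subset of their union, and fix a rational vector $\beta_0$. We claim that, with probability $1-o(1)$, the vector $\beta=\beta_0+\mathbf 1_J$ is orthogonal to no eigenspace.

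Fix an eigenvalue $x$, an eigenvector $f$, and a block on which $f$ is nonconstant. The block has no three consecutive zeros, so it contains at least $\lfloor\ell/3\rfloor$ nonzero values.

Write $\theta=\zeta+\zeta^{-1}$, and let $s\le\infty$ be the multiplicative order of $\zeta$. If $s>2$, then on the block
$$f_m=\alpha_0+\alpha_1\zeta^m+\alpha_2\zeta^{-m},\qquad(\alpha_1,\alpha_2)\ne(0,0).$$
Each value of $f_m$ arises from at most two values of $\zeta^m$. So $f$ takes at least $\min(s,\ell)/2$ distinct values on the block, which is also trivially true for $s\le2$. Conditioning on the remaining choices and applying Lemma 5 gives
$$\Pr[\beta\perp\ker(H-xI)]=O\big(\min\{\ell^{-1/2},\ \min(s,\ell)^{-3/2}\}\big).$$

This event says that $\beta$ lies in the range of $H-xI$. Since $H$ and $\beta$ are rational, it is the same event for algebraically conjugate eigenvalues. For each finite $s$, the possible values of $\theta$ are conjugate, so the corresponding eigenvalues form at most two conjugacy classes. Treating the at most $n$ eigenvalues with $s\ge\ell$ separately, the total failure probability is
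$$O\Big(n\ell^{-3/2}+\sum_{s\ge1}\min\{\ell^{-1/2},s^{-3/2}\}\Big)=O(n^{-1/8}).$$
This proves the claim.

**Step 3: Simple spectrum.** For $j=1,\dots,r$, add a vertex $v_j$ joined to $p_j$ and to a subset of the blocks numbered $j$. Before this addition, (9) holds on all blocks numbered $j,\dots,r+1$. By $(*)$, Step 2 applies. We can thus choose the subset so that the new column of $H$ is orthogonal to no eigenspace. By (B1) and (B2), every positive multiplicity falls by one, and all new eigenvalues are simple.

To see that $(*)$ persists, suppose a new eigenvector $f$ is constant on each block numbered $r+1$. By (9), it has one value $\alpha$ at $p_j$ and at both path neighbors of $p_j$, and $2\alpha=\theta\alpha+\gamma$. The equation at $p_j$ reads $2\alpha+f(v_j)=\theta\alpha+\gamma$. Hence $f(v_j)=0$, and (B1) contradicts $(*)$ for the previous matrix.

After $r$ additions, $H$ has simple spectrum.

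**Step 4: Completion.** Apply Step 2 to the blocks numbered $r+1$. In case (a), taking $\beta_0=0$ gives the required set $J$.

In case (b), take $\beta_0=-\frac12\mathbf 1$. We obtain $J$ with $|J|\ge3$ such that no eigenvector of $H$ is orthogonal to $\mathbf 1-2\cdot\mathbf 1_J$. Let $D$ be the diagonal matrix with this diagonal. Exchange edges and non-edges between $J$ and its complement, an operation known as Seidel switching. The new adjacency matrix $A$ satisfies
$$A-\tfrac12\mathbf 1\mathbf 1^\top=DHD.$$
If $A$ had an eigenvector $f\perp\mathbf 1$, then $Df$ would be an eigenvector of $H$ orthogonal to $D\mathbf 1$. Hence $A$ is friendly.

The graph $\mathcal G$ is still induced. Every vertex of $J$ is now joined to all of $\mathcal G$, and the other new vertices meet $\mathcal G$ only in roots. Before switching, each vertex had at most two neighbors in $J$, so each vertex outside $J$ now has a neighbor in $J$. The graph is therefore connected. ∎
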